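\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{User-level Private Stochastic Convex Optimization beyond the $\sqrt m$ Law:\\ Optimal Rates at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of $n$ users holds $m$ samples, the privacy term in the optimal rate of stochastic convex optimization is $\sqrt m$ times larger under user-level differential privacy than under item-level privacy. We show that this gap can vanish when the model fits the data. We determine the user-level minimax rate, up to logarithmic factors, for every value of the optimal risk and every degree of smoothness, with only polylogarithmically many users. Under interpolation, user-level privacy attains the item-level rate $\sqrt d/(nm\eps)$ once there are about $\sqrt d/\eps$ users for smooth losses, or $d/\eps$ users for non-smooth losses. Both thresholds are tight. The same rate is attained when users come from arbitrarily different populations of about $d/\eps$ users each. Our algorithms are user-level versions of the regularized exponential mechanism. For inverse-polynomial $\delta$, they reach the optimal rate in polynomial time under interpolation, for constant $\eps$, and whenever $n\le d/\eps$.
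\end{abstract}

\section{Introduction}

Private stochastic convex optimization (DP-SCO) asks for a differentially private solution of
\[
\min_{\theta\in\Theta}\ L_\calP(\theta):=\E_{z\sim\calP}[\ell(\theta;z)],\qquad \Theta\subset\R^d,
\]
from $N$ samples of $\calP$. We take the losses to be nonnegative, convex and $1$-Lipschitz, and $\Theta$ to lie in the unit ball. If a single sample is to be protected, the optimal excess risk is $1/\sqrt N+\sqrt d/(N\eps)$ \cite{BFTT19}. Logarithmic factors are omitted throughout the introduction.

In applications the $N=nm$ samples belong to $n$ users, and all $m$ samples of a user must be protected together. Levy et al.~\cite{LSA21} began the study of this problem. After progress in \cite{BS23,GKK23a}, Asi and Liu \cite{AL23} obtained the rate
\begin{equation}\label{eq:rho}
\rho:=\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\,\eps}
\end{equation}
in polynomial time with logarithmically many users. This rate is optimal in the worst case. Its privacy term counts the $m$ samples of a user as only $\sqrt m$ samples, and the same $\sqrt m$ law appears in many other tasks \cite{GKK23b}.

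The worst-case instances behind this law are noisy: no parameter fits most of the samples. Expressive models are often far from that case. Their \emph{noise level} $\min_\Theta L_\calP$ is small, and under \emph{interpolation} it is zero. Interpolation alone does not improve the item-level privacy term \cite{ACCD22}, and the analyses behind \eqref{eq:rho} make no use of it. This leaves a basic question unanswered: how much more does it cost to protect users than to protect samples, when the model fits the data?

\subsection{Contributions and Technical Overview}

We answer this question at every noise level. For $\beta$-smooth losses, where $1\le\beta\le\infty$, and noise level at most $\nu$, define
\begin{equation}\label{eq:psi}
b:=\min\{\beta,\sqrt d\},\qquad
\Psi(r):=\frac{\sqrt d}{nm\eps}+\min\Big\{r,\ r\sqrt{b\nu}+br^2\Big\}.
\end{equation}

\begin{theorem}[Informal; see Theorems \ref{thm:upper} and \ref{thm:lower}]
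For $n\ge\mathrm{polylog}(nmd/\delta)/\eps$, the minimax excess risk of user-level DP-SCO is $\min\{1,\Psi(\rho)\}$ up to logarithmic factors.
\end{theorem}

For $\nu\ge1/b$ this is the rate \eqref{eq:rho}. For $\nu=0$ it is of order
\[
\frac{\sqrt d}{nm\eps}\cdot\Big(1+\min\Big\{\sqrt m,\ \frac{b\sqrt d}{n\eps}\Big\}\Big).
\]
The first factor is the optimal item-level rate, so the second is the price of user-level privacy. That price is constant once $n\ge b\sqrt d/\eps$. With fewer users the error still decays as $1/m$ for large $m$. At a positive noise level, the privacy terms keep the full factor $m$ until $m$ reaches $1/(b\nu)$. None of this needs smoothness, since an arbitrary Lipschitz convex loss behaves as if it were $\sqrt d$-smooth. Table~\ref{tab:comp} compares the rates.

Under interpolation the users need not even be identically distributed. If they form groups of at least $d/\eps$ users, with an arbitrary distribution for each group, the rate is still $\sqrt d/(nm\eps)$ (Theorem~\ref{thm:het}).

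\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
&\textbf{Losses}&\textbf{Excess Risk for $\nu=0$}&\textbf{Item-level Rate}\\\hline
\cite{AL23,LLA24}&non-smooth&$\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\eps}$&No\\\hline
\textbf{This work}&$O(1)$-smooth&$\frac{\sqrt d}{nm\eps}+\frac{d}{n^2m\eps^2}$&for $n\ge\sqrt d/\eps$\\\hline
\textbf{This work}&non-smooth&$\frac{\sqrt d}{nm\eps}+\min\big\{\frac{d^{3/2}}{n^2m\eps^2},\frac{\sqrt d}{n\sqrt m\eps}\big\}$&for $n\ge d/\eps$\\\hline
\end{tabular}
\caption{Polynomial-time bounds under interpolation, for inverse-polynomial $\delta$. All rows need only $n\ge\mathrm{polylog}/\eps$. The last two rows are optimal whenever they are below $1$.}
\label{tab:comp}
\end{table}

The algorithm of \cite{AL23} adds noise in proportion to the spread of the users' gradients. For non-smooth losses that spread need not shrink with the risk. For example, $\ell(\theta;z)=z|\theta_1-\theta_1^*|$ with a fair bit $z$ has noise level zero, yet its gradient has constant variance wherever $\theta_1\ne\theta_1^*$. We therefore work with loss values. We sample from the Gibbs distribution $\pi\propto\exp(-\lambda\widehat L(\theta)-d\|\theta\|^2/2)$, where $\widehat L$ is the empirical loss. Its empirical excess risk is about $\alpha=d/\lambda$.

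Under $\pi$, a Lipschitz loss fluctuates by about $1/\sqrt d$. Since it is also nonnegative, its variance is at most about $b/d$ times its mean. This suggests that removing a typical user changes $\log\pi$ by about
\[
\frac\lambda n\Big(\sqrt{\frac{b(\nu+\alpha)}{dm}}+\frac1{m\sqrt d}\Big).
\]
Setting this equal to $\eps$ and solving for $\alpha$ gives the new privacy terms in \eqref{eq:psi}.

Two obstacles stand between this calculation and a proof. First, it describes only the region where $\pi$ has its mass, and removing a user might uncover much more mass elsewhere. We rule this out with the Poincar\'e inequality. Second, privacy must hold for arbitrary users, whose losses are functions that can only be probed at sampled points. We subsample the users and then run a race between releasing a sample and detecting an influential user. Removing a user can at most halve the probability of release, and this is enough for privacy.

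The resulting algorithm runs in time polynomial in $n,m,d$ and $1/\delta$. Subsampling costs a factor $\eps^{-1/2}$ in the non-private term, which can matter only if $\eps=o(1)$, $n>d/\eps$ and $\nu>0$ all hold. A second algorithm avoids this loss, but it is not efficient. The matching lower bound uses a single family of hinge losses.

\subsection{Related Work}

Work on user-level DP-SCO since \cite{AL23} has reduced the gradient complexity \cite{LLA24,GKLM25} and allowed heavy tails \cite{Low26}. The closest precedent that we know for a gain of $m$ is due to Ghazi et al.~\cite{GKK23b}. They learn a realizable concept class of probabilistic representation dimension $d$ to error $\alpha$ with $d/\eps+d/(\eps\alpha m)$ users under pure privacy. They use a clipped exponential mechanism, which is inefficient in general. Non-private rates that depend on the optimal risk are well known for smooth losses \cite{SST10}. Item-level private optimization under interpolation is studied in \cite{ACCD22,AFKT23}.

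The Gibbs distribution above is the exponential mechanism \cite{MT07} in the regularized form of \cite{GLL22}. Using subsampling to turn a one-sided guarantee into privacy goes back to \cite{LQS12,GHLP12}. Our first sampler is closest in design to the subsample-test-aggregate reduction of \cite{Rub26}, which also relies on a test whose acceptance probability cannot drop sharply under a deletion. Our second sampler combines deletion stability \cite{GKK23b} with the shifting argument of \cite{FDY22,LRSS25}, applied here to densities; see \cite{AAS26} for vector-valued functions. The lower bound follows the fingerprinting and score attack method \cite{BUV14,CWZ23}.

\section{Preliminaries}

The domain $\Theta$ is a compact convex subset of the unit ball with nonempty interior. Each $\ell(\cdot;z):\R^d\to[0,\infty)$ is convex, $1$-Lipschitz and $\beta$-smooth, where $\beta=\infty$ imposes no condition. We assume $\min_\Theta L_\calP\le\nu$. Replacing $\ell$ by $(\ell-\min_\Theta\ell)_+$ shows that the case $\beta=\infty$, $\nu=2$ covers all $1$-Lipschitz convex losses. For Lipschitz constant $G$ and radius $R$, replace $\beta$ by $\beta R/G$ and $\nu$ by $\nu/(GR)$, and multiply the risk by $GR$.

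A dataset $\calD$ has $n$ users with $m$ items each, and $N=nm$. Let $L_i$ be the average loss on the items of user $i$. For $S\subseteq[n]$ let $L_S=|S|^{-1}\sum_{i\in S}L_i$, with $L_\emptyset=0$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. We take $0<\eps\le1$ and $0<\delta<1$, and for a large absolute constant $C_1$ we fix
\[
\Lambda=C_1\log(2nmd/\delta),\qquad K=\lceil10\Lambda\rceil,\qquad \eps_0=\eps/K,\qquad \delta_0=\delta/(4K).
\]
The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of $\Lambda$.

\subsection{Differential Privacy}

\begin{definition}
Two datasets are neighbors if they differ only in the items of one user. A mechanism $M$ is user-level $(\eps,\delta)$-DP if $\Pr[M(\calD)\in A]\le e^\eps\Pr[M(\calD')\in A]+\delta$ for all neighbors $\calD,\calD'$ and all events $A$.
\end{definition}

A \emph{trial} outputs a point according to a measure $Q_\calD$ on $\Theta$ of mass at most $1/2$, and outputs $\bot$ with the remaining probability. Both of our algorithms run $K$ independent trials and return the first point produced. If there is none, they \emph{fail} and return a fixed point of $\Theta$.

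\begin{lemma}\label{lem:repeat}
If $Q_\calD(A)\le e^{\eps_0}Q_{\calD'}(A)+\delta_0$ for all neighbors and all $A\subseteq\Theta$, then this procedure is $(\eps,\delta/2)$-DP.
\end{lemma}
\begin{proof}
Let $x=Q_{\calD'}(\Theta)\le1/2$. Then $1-Q_\calD(\Theta)\le1-(1-\eps_0)x+\delta_0\le(1+\eps_0)(1-x)+\delta_0$. So a trial is $(\eps_0,2\delta_0)$-DP, and basic composition applies.
\end{proof}

\subsection{Strongly Log-Concave Distributions}

Call a distribution on $\Theta$ \emph{admissible} if its density is proportional to $\exp(-V(\theta)-d\|\theta\|^2/2)$ for a convex Lipschitz $V$. We identify distributions with their densities. The main examples are the Gibbs distributions
\[
\pi_S(\theta)\ \propto\ \exp\big(-\lambda L_S(\theta)-d\|\theta\|^2/2\big).
\]

\begin{lemma}[\cite{BL76,Led01}]\label{lem:slc}
If $\pi$ is admissible and $f$ is Lipschitz, then $\Var_\pi f\le\E_\pi\|\nabla f\|^2/d$. If $f$ is $1$-Lipschitz, then $\E_\pi e^{x(f-\E_\pi f)}\le e^{x^2/(2d)}$ for all $x\in\R$.
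\end{lemma}

For statements about running time, we assume value oracles for the losses, a membership oracle for $\Theta$, and a known ball of inverse-polynomial radius inside $\Theta$. Then $\pi_S$ can be sampled to total variation error $\eta$ in time polynomial in $N,d,\lambda$ and $\log(1/\eta)$ \cite{LV06}.

\section{User-Level Private Sampling from Gibbs Distributions}\label{sec:sampler}

This section gives samplers that are private on every dataset and that succeed when no user has much influence on the Gibbs distribution. To measure the influence of a user $i\notin S$, put $h=\lambda(L_{S+i}-L_S)$ and define
\[
\chi(S,i):=\Pr_{\theta\sim\pi_{S+i},\ \theta'\sim\pi_S}\big[\,|h(\theta)-h(\theta')|>1\,\big],
\]
where $\theta$ and $\theta'$ are independent. Taking a difference cancels the normalizing constants. Algorithm~\ref{alg:race} repeats this experiment on random sets $S$ until either the event occurs or an independent clock stops it.

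\begin{algorithm}[h]
\caption{One trial of the racing sampler}\label{alg:race}
\textbf{Input:} dataset $\calD$, inverse temperature $\lambda$\;
With probability $1/2$, output $\bot$ and halt\;
Form $U$ by including each user independently with probability $p=\eps_0/8$\;
\While{true}{
With probability $\delta_0/(n+\delta_0)$: draw a uniform subset $S\subseteq U$, output $\theta\sim\pi_S$, and halt\;
Draw $i\in[n]$ uniformly\;
\If{$i\in U$}{
Draw a uniform subset $S\subseteq U-i$, and draw $\theta\sim\pi_{S+i}$ and $\theta'\sim\pi_S$\;
If $h=\lambda(L_{S+i}-L_S)$ satisfies $|h(\theta)-h(\theta')|>1$, output $\bot$ and halt\;
}
}
\end{algorithm}

\begin{theorem}\label{thm:race}
With exact samples, the racing sampler is user-level $(\eps,\delta/2)$-DP. Let $S$ contain each user independently with probability $p/2$. Then $Q_\calD\le\E_S\,\pi_S$, and the sampler fails with probability at most
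\[
2^{-K}+\frac K{\delta_0}\sum_{i=1}^n\E_S\,\chi(S-i,i).
\]
It has an $(\eps,\delta)$-DP implementation, within total variation distance $\delta/(8N)$ of the exact one, whose expected running time is polynomial in $N,d,\lambda$ and $1/\delta$.
\end{theorem}

We first relate $\chi$ to the privacy loss.

\begin{lemma}\label{lem:chi}
For every $A\subseteq\Theta$, we have $\pi_{S+i}(A)\le2e\,\pi_S(A)+2\chi(S,i)$.
\end{lemma}
\begin{proof}
The function $r=\log(\pi_{S+i}/\pi_S)$ equals $-h$ up to a constant. Markov's inequality gives $\pi_S(r\le\log2)\ge1/2$. Hence $\chi(S,i)\ge\frac12\pi_{S+i}(r>1+\log2)$. Outside the latter event, $\pi_{S+i}\le2e\,\pi_S$.
\end{proof}

For $U\subseteq[n]$, let $\bar\pi_U$ be the average of $\pi_S$ over all $S\subseteq U$, and set
\[
f(U)=\sum_{i\in U}\E_{S\subseteq U-i}\,\chi(S,i),\qquad a(U)=\frac{\delta_0}{\delta_0+f(U)},\qquad q_U=a(U)\,\bar\pi_U .
\]
Each pass through the loop releases a point with probability $\delta_0/(n+\delta_0)$ and rejects with probability $f(U)/(n+\delta_0)$. So $a(U)$ is the probability of release, and $Q_\calD=\frac12\E_U\,q_U$. Adding a user may make $q_U$ much smaller, but it cannot make it much larger.

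\begin{lemma}\label{lem:onesided}
If $u\notin U$, then $q_{U+u}(A)\le7q_U(A)+\delta_0$ for every $A\subseteq\Theta$.
\end{lemma}
\begin{proof}
A uniform subset omits $u$ with probability $1/2$. Thus $f(U+u)\ge f(U)/2$, and so $a(U+u)\le2a(U)$. By Lemma~\ref{lem:chi},
\[
\bar\pi_{U+u}(A)=\tfrac12\bar\pi_U(A)+\tfrac12\E_{S\subseteq U}\,\pi_{S+u}(A)\le(\tfrac12+e)\bar\pi_U(A)+f(U+u).
\]
Multiply by $a(U+u)$, and use $a(U+u)f(U+u)\le\delta_0$ and $1+2e\le7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Let $\calD,\calD'$ differ in user $u$. The measure $Q^-=\frac12\E[q_U\mid u\notin U]$ is the same for both. By Lemma~\ref{lem:onesided},
\[
(1-p)Q^-(A)\le Q_\calD(A)\le(1+6p)Q^-(A)+\delta_0,
\]
and likewise for $\calD'$. Since $(1+6p)/(1-p)\le e^{8p}=e^{\eps_0}$, Lemma~\ref{lem:repeat} gives privacy.

The bound on $Q_\calD$ follows from $a(U)\le1$. The sampler fails only if all $K$ initial coins halt or some loop rejects. A loop rejects with probability $\E[1-a(U)]\le\E f(U)/\delta_0$, which gives the failure bound.

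The number of passes through each loop is dominated by a geometric variable, so the expected number of Gibbs samples is $O(Kn/\delta_0)$. Drawing each with a small enough inverse-polynomial error changes the output by at most $\delta/(8N)$ in total variation. This adds at most $(1+e)\delta/8\le\delta/2$ to the privacy parameter $\delta/2$.
\end{proof}

The racing sampler uses only about $\eps n/\Lambda$ users in each trial. The next sampler uses all of them, at the expense of efficiency. It is constructed in Appendix~\ref{app:exact}. The \emph{oscillation} of a function on a set is its supremum minus its infimum there.

\begin{theorem}\label{thm:exact}
Let $k_0=2\lceil\log(1/\delta_0)/\eps_0\rceil$ and $n>2k_0$. There is a user-level $(\eps,\delta)$-DP sampler with the following property. Suppose that there is a set $\Omega\subseteq\Theta$ such that, for all $T\subseteq[n]$ with $|T|\ge n-2k_0$, we have $\pi_T(\Omega)\ge1-\delta_0$ and $\lambda(L_T-L_{[n]})$ has oscillation at most $1/4$ on $\Omega$. Then $Q_\calD\le\pi_{[n]}$, and the sampler fails with probability at most $e^{-\Lambda}$.
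\end{theorem}

\section{Optimal Rates at Every Noise Level}\label{sec:rates}

We now run these samplers with $\lambda=d/\alpha$, where $\alpha$ is slightly above the target risk. Let
\[
\bar\rho:=\frac1{\sqrt{nm\eps}}+\frac{\sqrt d}{n\sqrt m\,\eps}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge\Lambda^3/\eps$, and let the items be i.i.d.\ from $\calP$. For a suitable $\lambda$, the sampler of Theorem~\ref{thm:exact} returns $\hat\theta$ with
\[
\E L_\calP(\hat\theta)-\min_\Theta L_\calP\le\widetilde O\big(\Psi(\rho)\big).
\]
The racing sampler achieves $\widetilde O(\Psi(\bar\rho))$ in expected time polynomial in $n,m,d$ and $1/\delta$.
\end{theorem}

\begin{remark}
If $n\le d/\eps$, then $\bar\rho\le2\rho$. Otherwise $\bar\rho\le2/\sqrt{N\eps}$, and so $\Psi(\bar\rho)\lesssim\sqrt d/(N\eps)+\sqrt{\min\{1,b\nu\}/(N\eps)}$. The efficient bound is therefore optimal if $n\le d/\eps$, if $\eps=\Omega(1)$, or if $b\nu\le d/(N\eps)$. In all cases $\Psi(\bar\rho)\lesssim\eps^{-1/2}\Psi(\rho)$.
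\end{remark}

\begin{remark}\label{rem:adapt}
The bound $\widetilde O(\Psi(\bar\rho))$ can be achieved without knowing $\nu$ or $\beta$, provided $n\ge\Lambda^6/\eps$. See Appendix~\ref{app:adapt}.
\end{remark}

Two lemmas drive the analysis. The first is the source of the parameter $b$.

\begin{lemma}\label{lem:pair}
Let $\theta,\theta'$ be independent draws from an admissible distribution, let $z$ be fixed, and put $t=2\sqrt{\Lambda/d}$. With probability at least $1-4e^{-\Lambda}$, the difference $X=\ell(\theta;z)-\ell(\theta';z)$ satisfies
\begin{equation}\label{eq:typical}
|X|\le t\qquad\text{and}\qquad X^2\le bt^2\big(\ell(\theta;z)+\ell(\theta';z)\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\ell,\ell'$ for the two loss values. By Lemma~\ref{lem:slc}, a fixed $1$-Lipschitz function differs by more than $t$ between $\theta$ and $\theta'$ with probability at most $2e^{-dt^2/4}=2e^{-\Lambda}$. If $|X|\le t$, nonnegativity gives $X^2\le t(\ell+\ell')\le\sqrt d\,t^2(\ell+\ell')$.

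If $\beta<\infty$, then $\|\nabla\ell\|^2\le2\beta\ell$, so $\sqrt{2\ell/\beta}$ is $1$-Lipschitz too. Outside a second event of probability $2e^{-\Lambda}$, we get $X^2\le\frac12\beta t^2(\sqrt\ell+\sqrt{\ell'})^2\le\beta t^2(\ell+\ell')$.
\end{proof}

The second says that an admissible distribution that resembles $\pi$ around the bulk of $\pi$ has little mass elsewhere.

\begin{lemma}[No hidden mass]\label{lem:hidden}
Let $\pi,\pi'$ be admissible, let $F$ be $4$-Lipschitz, and let $\tau\ge1/(m\sqrt d)$. If $\log(\pi'/\pi)$ has oscillation at most $1$ on $\{F\le2\tau\}$, then
\[
\pi'(F>2\tau)\le100m^2\,\pi(F>\tau).
\]
\end{lemma}
\begin{proof}
We may assume $\eta:=\pi(F>\tau)\le1/2$. Let $A=\{F\le\tau\}$, $B=\{\tau<F\le2\tau\}$ and $C=\{F>2\tau\}$. Let $\phi$ be $(F-\tau)/\tau$ clipped to $[0,1]$. Lemma~\ref{lem:slc} gives
\[
\pi'(A)\pi'(C)\le\Var_{\pi'}\phi\le\frac{16}{d\tau^2}\,\pi'(B)\le16m^2\pi'(B).
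\]
By the oscillation bound, $\pi'(B)/\pi'(A)\le e\,\pi(B)/\pi(A)\le2e\eta$.
\end{proof}

From these we obtain both accuracy and stability. For later use, the statement allows the users to have different distributions. The i.i.d.\ case is $H=0$. The proof is in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0$, independent of $C_1$, for which the following holds. Let $S$ be a fixed set of $s$ users, let $1\le k<s$ and $0<\alpha\le1$, and put $\lambda=d/\alpha$. Suppose that all items are independent and that those of user $j$ have law $\calP_j$. Let $\bar L=\frac1s\sum_{j\in S}L_{\calP_j}$. Assume that $\min_\Theta\bar L\le\nu$ and that $|L_{\calP_j}-\bar L|\le H(\bar L+\alpha)$ on $\Theta$ for all $j\in S$. With $v=\min\{1,(1+H)b(\nu+\alpha)\}$, assume also that
\begin{equation}\label{eq:cond}
\alpha\ \ge\ C_0\Lambda^2\,\frac ks\Big(\frac{\sqrt d}m+\sqrt{\frac{dv}m}+Hd(\nu+\alpha)\Big).
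\end{equation}
\begin{enumerate}
\item[(a)] A draw $\theta\sim\pi_S$ satisfies $\E\bar L(\theta)\lesssim\Lambda(\nu+\alpha)$ and $\E\bar L(\theta)-\min_\Theta\bar L\lesssim\alpha+\Lambda^2v/(\alpha sm)$.
\item[(b)] Let $T$ range over the subsets of $S$ with $|T|\ge s-k$. There is a data-dependent set $\Omega$ on which every $\lambda(L_T-L_S)$ has oscillation at most $1/4$, and $\E\max_T\pi_T(\Theta\setminus\Omega)\le e^{-\Lambda/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r=\rho$ for the sampler of Theorem~\ref{thm:exact} and $r=\bar\rho$ for the racing sampler, and write $\Psi=\Psi(r)$. We claim that
\begin{equation}\label{eq:fixed}
r\sqrt{\min\{1,b(\nu+\Psi)\}}\le2\Psi .
\end{equation}
This is clear if $\Psi\ge r$. Otherwise $\Psi\ge r\sqrt{b\nu}+br^2$, and the left side is at most $r\sqrt{b\nu}+\sqrt{br^2\Psi}\le2\Psi$.

Choose any $\alpha\in[\Lambda^{12}\Psi,2\Lambda^{12}\Psi]$. If $\alpha>1$, every point of $\Theta$ is good enough, so assume $\alpha\le1$. Note that $\alpha\ge1/N$, so $\lambda\le dN$. With $H=0$, inequality \eqref{eq:fixed} gives $\sqrt v\le3\Lambda^6\Psi/r$. Whenever $s/k\ge n\eps/\Lambda^3$, the right side of \eqref{eq:cond} is at most
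\[
C_0\Lambda^5\big(\Psi+r\sqrt v\big)\le4C_0\Lambda^{11}\Psi\le\alpha .
\]
So Proposition~\ref{prop:main} applies. If also $r^2sm\ge\Lambda^{-3}$, part (a) bounds the expected excess risk of $\pi_S$ by $O(\alpha)$.

For the sampler of Theorem~\ref{thm:exact}, take $S=[n]$ and $k=2k_0=O(\Lambda^2/\eps)$. Both conditions on $s$ hold. By part (b) and Markov's inequality, the hypothesis of Theorem~\ref{thm:exact} fails with probability at most $e^{-\Lambda/2}/\delta_0\le1/N$. The excess risk always lies in $[0,2]$. Summing over the $K$ trials bounds its expectation by $O(K\alpha+1/N)$.

For the racing sampler, take $k=1$. The random set $S$ of Theorem~\ref{thm:race} is independent of the data. Except with probability $e^{-np/16}\le e^{-\Lambda}$, its size is at least $np/4\ge\max\{2,n\eps/\Lambda^3\}$. Then both conditions hold for $S$ and for every $S+i$. Part (b), applied to $S+i$, gives $\E\chi(S-i,i)\le2e^{-\Lambda/2}+e^{-\Lambda}$, since the test passes when both points lie in $\Omega$. So the sampler fails with probability at most $1/N$. As $Q_\calD\le\E_S\pi_S$, the expected excess risk is again $O(K\alpha+1/N)$.
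\end{proof}

\subsection{Implication for Heterogeneous Users}

In general, differences between users can erase the benefit of large $m$. Suppose that some users have only the loss $1+\theta$ on $[-1,1]$ and the others have only $1-\theta$. A private algorithm cannot detect a majority of $1/\eps$ users, so its error is of order at least $1/(n\eps)$ for every $m$. Interpolation removes this obstruction.

\begin{theorem}[Heterogeneous users]\label{thm:het}
Let all items be independent, let those of user $i$ have law $\calP_i$, and put $\calP=\frac1n\sum_i\calP_i$. Suppose that $\min_\Theta L_\calP=0$ and that $L_{\calP_i}\le H_0L_\calP$ on $\Theta$ for all $i$, where $H_0\ge1$. If $n\ge\Lambda^6H_0d/\eps$, then the racing sampler achieves
\[
\E L_\calP(\hat\theta)\le\widetilde O\Big(\frac{\sqrt d}{nm\eps}\Big).
\]
No smoothness is needed, and neither the algorithm nor the bound depends on $H_0$.
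\end{theorem}

For example, suppose that each $\calP_i$ is shared by at least $\Lambda^6d/\eps$ users. Then the conditions on $H_0$ hold with $H_0=n\eps/(\Lambda^6d)$, even if the groups are unknown and have disjoint supports. The proof is in Appendix~\ref{app:het}.

\section{A Matching Lower Bound}\label{sec:lower}

The lower bound holds for any number of users. With $m=1$ and $N$ users, it also gives the item-level benchmark $\sqrt d/(N\eps)$ used in the introduction.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $\beta\in[1,\infty]$, $\nu\ge0$ and $\delta\le\eps/\sqrt d$, and let $\Theta$ be the unit ball. There is a nonnegative, convex, $1$-Lipschitz, $\beta$-smooth loss with the following property. For every user-level $(\eps,\delta)$-DP algorithm with output $\hat\theta\in\Theta$, some $\calP$ with $\min_\Theta L_\calP\le\nu$ has
\[
\E L_\calP(\hat\theta)-\min_\Theta L_\calP\ \gtrsim\ \frac{\min\{1,\Psi(\rho)\}}{\log(10N)} .
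\]
\end{theorem}

In the hard instances, a fraction $w$ of the items carries a signal of strength $a$ in an unknown direction, and the other items have zero loss. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $\zeta=1/(1024\sqrt{\log(10N)})$. Let $a\in(0,1/2]$ and $w\in(0,1]$ satisfy
\[
a\cdot\min\Big\{\frac{\sqrt w}\rho,\ \frac{wN\eps}{\sqrt d}\Big\}\le\zeta ,
\]
and suppose that $a\ge1/(2b)$ or $w\le b\nu/2$. Then the conclusion of Theorem~\ref{thm:lower} holds with the lower bound $wa/64$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take the best of the following choices.

The choice $a=1/2$, $w=\min\{1,\zeta\sqrt d/(N\eps)\}$ accounts for the first term of $\Psi$.

If $\zeta\rho\ge1/(2b)$, the choice $w=1$, $a=\min\{1/2,\zeta\rho\}$ accounts for the second term.

Now let $\zeta\rho<1/(2b)$. The choice $a=1/(2b)$, $w=(2b\zeta\rho)^2$ gives $wa=2\zeta^2b\rho^2$. Put $w_1=\min\{1,b\nu/2\}$. If $w_1<4\zeta^2\rho^2$, then $\rho\sqrt{b\nu}\le b\rho^2$ and we are done. Otherwise the choice $w=w_1$, $a=\zeta\rho/\sqrt{w_1}$ gives $wa\gtrsim\zeta\min\{\rho,\rho\sqrt{b\nu}\}$.

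In every case, some choice has $wa\gtrsim\zeta^2\min\{1,\Psi(\rho)\}$.
\end{proof}

\section{Conclusion}

We have determined how the cost of user-level privacy in convex optimization depends on the noise level. Under interpolation and with enough users, protecting users costs no more than protecting samples, up to logarithmic factors. Several questions remain. Our logarithmic factors are large, and we have not optimized them. The racing sampler needs time polynomial in $1/\delta$, whereas the algorithm of \cite{AL23} does not. Finally, for small $\eps$, $n>d/\eps$ and intermediate noise levels, we do not know whether the optimal rate can always be reached in polynomial time.

\begin{thebibliography}{GKK+23b}
\small
\bibitem[AAS26]{AAS26} M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem[ACCD22]{ACCD22} H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. ICML, 2022.
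\bibitem[AFKT23]{AFKT23} H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML, 2023.
\bibitem[AL23]{AL23} H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. arXiv:2311.03797, 2023.
\bibitem[BE02]{BE02} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem[BFTT19]{BFTT19} R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
\bibitem[BL76]{BL76} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal., 1976.
\bibitem[BS23]{BS23} R. Bassily, Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML, 2023.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
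\bibitem[CWZ23]{CWZ23} T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem[FDY22]{FDY22} J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.
\bibitem[GHLP12]{GHLP12} J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. CRYPTO, 2012.
\bibitem[GKK+23a]{GKK23a} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On user-level private convex optimization. arXiv:2305.04912, 2023.
\bibitem[GKK+23b]{GKK23b} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500, 2023.
\bibitem[GKLM25]{GKLM25} B. Ghazi, R. Kumar, D. Liu, P. Manurangsi. Linear-time user-level DP-SCO via robust statistics. arXiv:2502.08889, 2025.
\bibitem[GLL22]{GLL22} S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
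\bibitem[Led01]{Led01} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[LLA24]{LLA24} A. Lowy, D. Liu, H. Asi. Faster algorithms for user-level private stochastic convex optimization. arXiv:2410.18391, 2024.
\bibitem[Low26]{Low26} A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.
\bibitem[LQS12]{LQS12} N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. ASIACCS, 2012.
\bibitem[LRSS25]{LRSS25} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.
\bibitem[LSA+21]{LSA21} D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. arXiv:2102.11845, 2021.
\bibitem[LV06]{LV06} L. Lov\'asz, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
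\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem[R+26]{Rub26} Rubinstein et al. Proceedings of Machine Learning Research 336, 2026. As described in \cite{AAS26}.
\bibitem[SST10]{SST10} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:sampler}}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Construction.}
For $S\subseteq[n]$ with $|S|\ge n-k_0$, define
\[
\mathcal T_S=\{T\subseteq S:|T|\ge n-2k_0\},\qquad
\Omega_S=\Big\{\theta:\max_{T\in\mathcal T_S}\pi_T(\theta)\le2\min_{T\in\mathcal T_S}\pi_T(\theta)\Big\}.
\]
Call $S$ \emph{stable} if $\pi_T(\Omega_S)\ge1-\delta_0$ for all $T\in\mathcal T_S$. This depends only on the users in $S$, and it is inherited by subsets of size at least $n-k_0$. For $0\le j\le k_0$ let
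\[
q_j(\theta)=\max_{S\text{ stable},\ |S|\ge n-j}\ \ \min_{T\in\mathcal T_S}\pi_T(\theta),
\]
where an empty maximum is zero. Let $w_j\propto e^{-\eps_0|j-k_0/2|}$ be a probability vector on $\{0,\dots,k_0\}$. Then $w_j\le e^{\eps_0}w_{j+1}$ and $w_{k_0}\le\delta_0$.

If no set is stable, let $Q_\calD=0$. Otherwise let $S_0$ be a largest stable set, with ties broken in a fixed order, and give $Q_\calD$ the density $\frac14\mathbf 1_{\Omega_{S_0}}\sum_jw_jq_j$.

For stable $S$, the set $S\cap S_0$ belongs to both $\mathcal T_S$ and $\mathcal T_{S_0}$. Hence
\begin{equation}\label{eq:dom}
q_j\le2\pi_T\quad\text{on }\Omega_{S_0},\qquad\text{for all }j\text{ and all }T\in\mathcal T_{S_0}.
\end{equation}
In particular, $Q_\calD$ has mass at most $1/2$.

\paragraph{Privacy.}
Let $\calD'$ differ from $\calD$ in user $u$, and mark its quantities with primes. Fix $j<k_0$ with $q_j\not\equiv0$. If $S$ is stable for $\calD$ and $|S|\ge n-j$, then $S-u$ is stable for $\calD'$, and $\mathcal T_{S-u}\subseteq\mathcal T_S$. Therefore $q_j\le q'_{j+1}$ and $|S_0'|\ge n-j-1$.

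The set $T=(S_0\cap S_0')-u$ has size at least $n-2j-2\ge n-2k_0$, and $\pi_T=\pi'_T$. By \eqref{eq:dom} and the stability of $S_0'$,
\[
\int_{A\cap\Omega_{S_0}}q_j\ \le\ \int_{A\cap\Omega'_{S'_0}}q'_{j+1}+2\pi_T(\Theta\setminus\Omega'_{S_0'})\ \le\ \int_{A\cap\Omega'_{S'_0}}q'_{j+1}+2\delta_0 .
\]
Multiply by $w_j/4$ and sum over $j<k_0$. The term $j=k_0$ contributes at most $\delta_0/2$. So $Q_\calD(A)\le e^{\eps_0}Q_{\calD'}(A)+\delta_0$, and Lemma~\ref{lem:repeat} applies.

\paragraph{Utility.}
Under the hypothesis, $\log(\pi_T/\pi_{T'})$ has oscillation at most $1/2$ on $\Omega$ for all $T,T'\in\mathcal T_{[n]}$. So $\pi_T/\pi_{T'}\le e^{1/2}/(1-\delta_0)\le2$ there. Thus $\Omega\subseteq\Omega_{[n]}$ and $S_0=[n]$. On $\Omega_{[n]}$ we have $\pi_{[n]}/2\le q_j\le2\pi_{[n]}$. Hence $Q_\calD\le\pi_{[n]}$, and its mass is at least $(1-\delta_0)/8\ge1/10$. All $K$ trials output $\bot$ with probability at most $e^{-K/10}\le e^{-\Lambda}$. \qed

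\section{Missing Proofs in Section~\ref{sec:rates}}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:prop}

We begin with two standard facts.

\begin{lemma}\label{lem:basic}
(i) Let $\pi,\pi'$ be admissible, and let $\log(\pi'/\pi)$ be $B$-Lipschitz with $B^2\le d$. Then $\E_{\pi'}f\le e\,\E_\pi f+Me^{-d/(8B^2)}$ for every $f:\Theta\to[0,M]$.

(ii) If $V$ is convex and continuous and $\pi\propto e^{-V}$ on $\Theta$, then $\E_\pi e^{(V-\min V)/2}\le2^d$.
\end{lemma}
\begin{proof}
(i) Let $r=\log(\pi'/\pi)$. Since $\E_{\pi'}e^{-r}=1$, Lemma~\ref{lem:slc} gives $\E_{\pi'}r\le B^2/(2d)\le1/2$. The same lemma then gives $\pi'(r>1)\le e^{-d/(8B^2)}$.

(ii) Translate so that $\min V=V(0)=0$. Then $V(\theta/2)\le V(\theta)/2$, so $\int_\Theta e^{-V/2}\le2^d\int_{\Theta/2}e^{-V}\le2^d\int_\Theta e^{-V}$.
\end{proof}

Let $\kappa=\lambda/(sm)$ be the weight of one item in $\pi_S$, and let $\theta^*$ minimize $\bar L$. Condition \eqref{eq:cond} implies
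\begin{equation}\label{eq:kappa}
\kappa\le\frac{\sqrt d}{C_0\Lambda^2},\qquad \alpha\ge\frac1{sm},\qquad e^{-\Lambda}\le\frac\alpha d .
\end{equation}
For $j\in S$, let $\pi^j$ be defined like $\pi_S$ but with $L_j$ replaced by $L_{\calP_j}$. It is admissible and independent of the items of user $j$.

\paragraph{Step 1: the population risk is small with high probability.}
Let $\pi$ be $\pi_S$ or one of the $\pi^j$, and let $\theta\sim\pi$. Write $\|\cdot\|_\Lambda$ for the $\Lambda$-th moment norm over the data and $\theta$. We show that
\begin{equation}\label{eq:moment}
\|\bar L(\theta)\|_\Lambda\lesssim\Lambda(\nu+\alpha).
\end{equation}
We have $\pi\propto\exp(-\lambda\widehat L-d\|\theta\|^2/2)$, where $\widehat L$ is the average of $sm$ independent nonnegative convex $1$-Lipschitz functions and $\E\widehat L=\bar L$. In the case of $\pi^j$, $m$ of these functions are deterministic.

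For this step only, subtract from each function its minimum over $\Theta$. The functions then take values in $[0,2]$. This leaves $\pi$ unchanged and lowers $\bar L$ by a constant in $[0,\nu]$.

Let $f$ be one of the functions, and let $\pi'$ result from replacing it by an independent copy $f'$. Then $\log(\pi'/\pi)$ is $2\kappa$-Lipschitz. Exchangeability, Lemma~\ref{lem:basic}(i) and \eqref{eq:kappa} give
\[
\E\,\E_\pi[f'\bar L^{\Lambda-1}]=\E\,\E_{\pi'}[f\bar L^{\Lambda-1}]\le e\,\E\,\E_\pi[f\bar L^{\Lambda-1}]+e^{-\Lambda^2}.
\]
Average over the $sm$ functions and apply H\"older's inequality. With $x=\|\bar L(\theta)\|_\Lambda$, this gives $x^\Lambda\le e\|\widehat L(\theta)\|_\Lambda\,x^{\Lambda-1}+e^{-\Lambda^2}$. Hence $x\le e\|\widehat L(\theta)\|_\Lambda+e^{-\Lambda}$.

By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:emp}
\widehat L(\theta)\le\widehat L(\theta^*)+\frac{d/2+Y}\lambda,\qquad\text{where }Y\ge0\text{ and }\E e^{Y/2}\le2^d.
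\end{equation}
Thus $\|Y\|_\Lambda\lesssim d+\Lambda$. Bernstein's inequality gives $\|\widehat L(\theta^*)\|_\Lambda\lesssim\nu+\Lambda/(sm)$. Together with \eqref{eq:kappa}, these bounds prove \eqref{eq:moment}.

The first bound in (a) follows. By Markov's inequality there is also a number $A\lesssim\Lambda(\nu+\alpha)$ with $\Pr[\bar L(\theta)>A]\le e^{-\Lambda}$.

\paragraph{Step 2: the excess risk.}
Let $\pi=\pi_S$. By \eqref{eq:emp} and Jensen's inequality, $\E L_S(\theta)\le\bar L(\theta^*)+2\alpha$. We bound $\E[\bar L(\theta)-L_S(\theta)]$ by the replace-one argument of \cite{BE02}.

Fix an item $z$ and an independent copy $z'$, and put $g=\ell(\cdot;z)-\ell(\cdot;z')$. For $0\le x\le\kappa$, the distribution $\pi_{(x)}\propto\pi e^{xg}$ is admissible, and $\pi_{(\kappa)}$ is $\pi$ with $z$ replaced by $z'$. By exchangeability, the generalization gap of this item is
\[
-\E\,\E_\pi g=\tfrac12\E\big[\E_{\pi_{(\kappa)}}g-\E_\pi g\big]=\tfrac12\E\int_0^\kappa\Var_{\pi_{(x)}}(g)\,dx .
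\]
Let $f$ be either of the two losses in $g$. Lemma~\ref{lem:slc} gives $\Var_{\pi_{(x)}}f\le1/d$. Lemma~\ref{lem:pair} and Lemma~\ref{lem:basic}(i), the latter applied to $f-\min_\Theta f$, give
\[
\Var_{\pi_{(x)}}f\le bt^2\,\E_{\pi_{(x)}}f+8e^{-\Lambda}\lesssim\frac{b\Lambda}d\big(\E_\pi f+\alpha\big).
\]
Averaged over the items, the expectations of $\E_\pi f$ for the two losses are $\E L_S(\theta)$ and $\E\bar L(\theta)$. Both are $O(\Lambda(\nu+\alpha))$. So the average gap is $O(\kappa\Lambda^2v/d)=O(\Lambda^2v/(\alpha sm))$. This proves (a).

\paragraph{Step 3: user $j$ is concentrated under $\pi^j$.}
Let $g_j=L_j-L_{\calP_j}$, and draw $\theta,\theta'\sim\pi^j$ independently. Put $X(z)=\ell(\theta;z)-\ell(\theta';z)$, so that $|X|\le2$. Let $\widetilde X(z)$ equal $X(z)$ when \eqref{eq:typical} holds, and zero otherwise. By Step 1, Lemma~\ref{lem:pair} and Markov's inequality, the following hold except with probability $O(m\sqrt d\,e^{-\Lambda})$:
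\begin{itemize}
\item $\bar L(\theta)\le A$ and $\bar L(\theta')\le A$;
\item $\E_{z\sim\calP_j}|X(z)-\widetilde X(z)|\le t/m$;
\item $X=\widetilde X$ on all items of user $j$.
\end{itemize}
The first property and $L_{\calP_j}\le(1+H)(\bar L+\alpha)$ give $\E_{z\sim\calP_j}\widetilde X(z)^2\lesssim t^2\Lambda v$. The items of user $j$ are independent of $(\theta,\theta')$, and $|\widetilde X|\le t$. So Bernstein's inequality shows that, except with further probability $2e^{-\Lambda}$,
\[
|g_j(\theta)-g_j(\theta')|\lesssim t\Lambda\big(\sqrt{v/m}+1/m\big).
\]
Given the data, let $c_j$ be a median of $g_j$ under $\pi^j$. Then $\pi^j(|g_j-c_j|>x)\le2\Pr[|g_j(\theta)-g_j(\theta')|>x]$ for all $x$. For a large absolute constant $C$, define
\[
F_j=|g_j-c_j|+|L_{\calP_j}-\bar L|,\qquad
\tau=C\Lambda^{3/2}\Big(\frac1{m\sqrt d}+\sqrt{\frac v{dm}}+H(\nu+\alpha)\Big).
\]
The function $F_j$ is $4$-Lipschitz, and its second summand is at most $H(A+\alpha)$ when $\bar L\le A$. We conclude that $\E\,\pi^j(F_j>\tau)\lesssim m\sqrt d\,e^{-\Lambda}$. For $C_0\ge64C$, condition \eqref{eq:cond} gives
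\begin{equation}\label{eq:tau}
k\lambda\tau/s\le1/64 .
\end{equation}

\paragraph{Step 4: transfer to $\pi_S$ and to all $\pi_T$.}
Up to a constant, $\log(\pi_S/\pi^j)=-\lambda g_j/s$. By \eqref{eq:tau}, its oscillation on $\{F_j\le2\tau\}$ is at most $1$. Let $F=\max_jF_j$. Lemma~\ref{lem:hidden} and a union bound over $j$ give $\E\,\pi_S(F>2\tau)\lesssim sm^3\sqrt d\,e^{-\Lambda}$.

Let $\Omega=\{F\le4\tau\}$, and fix $T\subseteq S$ with $|T|\ge s-k$. We can write $L_T-L_S=\sum_jy_jL_j$ with $\sum_jy_j=0$ and $\sum_j|y_j|\le2k/s$. Up to a constant, this equals $\sum_jy_j(L_j-\bar L-c_j)$, and $|L_j-\bar L-c_j|\le F$. So the oscillation of $\lambda(L_T-L_S)$ on $\Omega$ is at most $16k\lambda\tau/s\le1/4$.

Lemma~\ref{lem:hidden}, with $2\tau$ in place of $\tau$, now gives $\pi_T(\Theta\setminus\Omega)\le100m^2\pi_S(F>2\tau)$. The right side does not depend on $T$. Therefore
\[
\E\max_T\pi_T(\Theta\setminus\Omega)\lesssim sm^5\sqrt d\,e^{-\Lambda},
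\]
which is at most $e^{-\Lambda/2}$ for large $C_1$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:het}}\label{app:het}

Take $\alpha=\Lambda^{12}\sqrt d/(N\eps)$, which we may assume is at most $1$. Let $S$ be the random set of Theorem~\ref{thm:race}, possibly with one fixed user added. Choose an $\alpha/9$-net of $\Theta$ of size at most $(1+18/\alpha)^d\le e^{d\Lambda}$.

At a net point $\theta$, the sum $\sum_{j\in S}L_{\calP_j}(\theta)$ has independent terms in $[0,H_0L_\calP(\theta)]$ and mean at least $npL_\calP(\theta)/2$. It falls below $npL_\calP(\theta)/4$ with probability at most $e^{-np/(16H_0)}\le e^{-2d\Lambda}$. Also, $np/4\le|S|\le2np$ except with probability $2e^{-\Lambda}$.

So, except with probability $3e^{-\Lambda}$, we have $L_\calP\le8\bar L$ on the net and hence $L_\calP\le8\bar L+\alpha$ on $\Theta$. For such an $S$, the assumptions on $\bar L$ in Proposition~\ref{prop:main} hold with $H=8H_0$ and $\nu=0$.

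Since $s\ge n\eps/\Lambda^3$, we have $H_0d/s\le\Lambda^{-3}$ and $\sqrt d/(sm)\le\Lambda^{-9}\alpha$. Also $v\le9H_0\sqrt d\,\alpha$. With $k=1$, the right side of \eqref{eq:cond} is therefore at most
\[
C_0\Lambda^2\alpha\,(\Lambda^{-9}+3\Lambda^{-6}+8\Lambda^{-3})\le\alpha .
\]
As in the proof of Theorem~\ref{thm:upper}, part (b) shows that the sampler fails with probability at most $1/N$. The first bound in (a) gives $\E L_\calP(\theta)\lesssim\Lambda\alpha$ for $\theta\sim\pi_S$. Summing over the trials gives $\E L_\calP(\hat\theta)\lesssim K\Lambda\alpha$. \qed

\subsection{Proof of Remark~\ref{rem:adapt}}\label{app:adapt}

Let $J=\lceil\log_2N\rceil$. On half of the users, run the racing sampler with $\alpha=2^{-j}$ for each $j=0,\dots,J$, dividing the privacy budget equally. By the proof of Theorem~\ref{thm:upper}, one of the $J+1$ candidates has expected excess risk $\widetilde O(\Psi(\bar\rho))$.

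Split the other half of the users into $B=\lceil100J\Lambda/\eps\rceil$ equal blocks, each holding $M\gtrsim N/B$ items. Go through the candidates in order, keeping a current winner. To compare it with the next candidate, count the blocks on which the new candidate has smaller empirical loss and add Laplace noise of scale $J/\eps$. Switch if the result exceeds $B/2$. Each count has sensitivity $1$ and the halves are disjoint, so the whole procedure is $(\eps,\delta)$-DP.

Consider two candidates with excess risks $\Delta>\Delta'$, and let $\nu_1=\min\{1,\nu\}$. The difference of their losses is bounded in absolute value both by $2$ and by the sum of the losses. Its second moment is thus at most $4(\nu_1+\Delta)$. By Chebyshev's inequality, a block estimates $\Delta-\Delta'$ to within $8\sqrt{(\nu_1+\Delta)/M}$ with probability at least $15/16$.

With probability at least $1-1/N$, three quarters of the blocks are this accurate for every pair, and all the Laplace variables are smaller than $B/8$ in absolute value. On this event the worse candidate can win only if $\Delta\le\Delta'+8\sqrt{(\nu_1+\Delta)/M}$. Since $8\sqrt{\Delta/M}\le\Delta/(2J)+32J/M$, this implies
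\[
\Delta\le(1+1/J)\big(\Delta'+8\sqrt{\nu_1/M}+32J/M\big).
\]
After $J$ comparisons, the winner's excess risk is at most $e$ times that of the best candidate, plus $\widetilde O(\sqrt{\nu_1/(N\eps)}+1/(N\eps))$. The added term is $\widetilde O(\Psi(\bar\rho))$ because $b\ge1$. \qed

\section{Missing Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\paragraph{The distributions.}
Let $\Lambda_0=\log(10N)$ and $\omega=1/(8\sqrt{d\Lambda_0})$. For a unit vector $u$, let $\calP'_u$ produce a null item with probability $1-w$, and otherwise the item $x=au+\omega g$ with $g\sim\mathcal N(0,I_d)$. Define $\calP_u$ in the same way, but with $g$ conditioned on
\[
\omega\|g\|\le\tfrac12\qquad\text{and}\qquad\omega|\ip gu|\le\tfrac1{4\sqrt d}.
\]
This event is symmetric, so under $\calP_u$ the non-null items have mean $au$ and lie in the unit ball. The event fails with probability at most $3e^{-2\Lambda_0}$. Hence $N$ samples from $\calP_u$ and from $\calP_u'$ are within total variation distance $0.03$. We extend the algorithm by treating items outside the unit ball as null, which preserves privacy.

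\paragraph{The output has small correlation with $u$.}
Let $u$ be uniform on the sphere, and first draw the data from $\calP'_u$. Let $\Pi=I-uu^\top$, and let $W_i$ be the sum of the vectors $g$ over the non-null items of user $i$. The map $\Phi(u)=\E[\hat\theta\mid u]$ extends smoothly to $\R^d$. Differentiating the Gaussian density shows that its Jacobian is $(a/\omega)\sum_i\E[\hat\theta W_i^\top\mid u]$. The divergence theorem on the sphere gives
\begin{equation}\label{eq:div}
(d-1)\,\E\ip{\hat\theta}u=\E\,\mathrm{tr}\big(\Pi\,D\Phi(u)\big)=\frac a\omega\sum_{i=1}^n\E\ip{\hat\theta}{\Pi W_i}.
\end{equation}
By Cauchy--Schwarz, the last sum is at most $\sqrt{wNd}$.

For a second bound, let $\hat\theta'$ be the output after user $i$ is resampled. Put $Y=\ip{\hat\theta}{\Pi W_i}$ and $Y'=\ip{\hat\theta'}{\Pi W_i}$. Both are bounded by $\|W_i\|$ in absolute value. Condition on $u$ and the two datasets, and apply privacy to the positive and negative parts. This gives
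\[
\E Y\le\E Y'+(e^\eps-1)\E|Y'|+2\delta\,\E\|W_i\| .
\]
Given $u$, the vectors $\hat\theta'$ and $W_i$ are independent, so $\E Y'=0$. If user $i$ has $M_i$ non-null items, then $\E|Y'|\le\E\sqrt{M_i}$ and $\E\|W_i\|\le\sqrt d\,\E\sqrt{M_i}$. Moreover, $\E\sqrt{M_i}\le\min\{\sqrt{wm},wm\}$. As $\delta\sqrt d\le\eps\le1$, we obtain $\E Y\le4\eps\min\{\sqrt{wm},wm\}$.

Substituting both bounds in \eqref{eq:div} and using $d-1\ge d/2$,
\[
\E\ip{\hat\theta}u\le64\sqrt{\Lambda_0}\,a\min\Big\{\sqrt{wN},\ n\eps\sqrt{\frac{wm}d},\ \frac{wN\eps}{\sqrt d}\Big\}\le128\sqrt{\Lambda_0}\,\zeta=\frac18 .
\]
With data from $\calP_u$, it follows that $\E\ip{\hat\theta}u\le1/8+0.06\le1/4$.

\paragraph{The loss.}
Null items have zero loss. Otherwise $\ell(\theta;x)=\varphi(c-\ip x\theta)$, where
\[
\varphi(y)=\begin{cases}0,&y\le0,\\ by^2/2,&0\le y\le1/b,\\ y-1/(2b),&y\ge1/b.\end{cases}
\]
This loss is nonnegative, convex, $1$-Lipschitz and $b$-smooth. Under $\calP_u$ we have $|\ip xu-a|\le1/(4\sqrt d)\le1/(4b)$.

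Suppose that $a\ge1/(2b)$, and take $c=a/2$. Then $L_{\calP_u}(u)=0$. By Jensen's inequality,
\[
\E L_{\calP_u}(\hat\theta)\ge w\,\varphi\big(a/2-a\,\E\ip{\hat\theta}u\big)\ge w\,\varphi(a/4)\ge wa/64 .
\]

Suppose instead that $a<1/(2b)$, so that $w\le b\nu/2$, and take $c=2/b$. At $\theta=u$ the argument of $\varphi$ is always at least $1/b$. Hence $L_{\calP_u}(u)=w(\frac3{2b}-a)\le\nu$. Since $\varphi(y)\ge y-1/(2b)$ for all $y$,
\[
\E\big[L_{\calP_u}(\hat\theta)-L_{\calP_u}(u)\big]\ge wa\big(1-\E\ip{\hat\theta}u\big)\ge3wa/4 .
\]
In either case the bound holds on average over $u$, and therefore for some $u$. \qed

\end{document}
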